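# Best Conditioned Sine Transform Preconditioners For Toeplitz Systems In Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best conditioned sine transform preconditioner for a positive definite matrix $A$ minimizes $\kappa(B^{-1}A)$ over the positive definite matrices $B$ diagonalized by the sine transform $S$. Chan, Ng and Wong identified it when $SAS$ has Property A. In this paper, we treat every $n$-by-$n$ real symmetric positive definite Toeplitz matrix $T$. We prove that the least condition number equals the largest ratio $u^*Tu/v^*Tv$ over nonzero complex vectors whose sine transforms agree in modulus. We then give a deterministic algorithm that attains it to within a factor $1+\epsilon$ in $O(n\log^c(n/\epsilon))$ operations of exact arithmetic, where $c$ is an absolute constant. The count involves no condition number and no generating function. Both results also hold for circulant preconditioners. The algorithm extends to sine transform preconditioning of Toeplitz-plus-Hankel matrices, and to best approximation in the 2-norm. Finally, for each $\delta>0$ we exhibit band Toeplitz matrices on which the Frobenius-optimal sine transform preconditioner loses a factor of order at least $n^{1-\delta}$ against the best one.

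**Key Words.** Toeplitz matrix, sine transform, best conditioned preconditioner, displacement rank, semidefinite programming.

**AMS(MOS) Subject Classifications.** 65F08, 65F35, 15B05, 90C22.

## 1 Introduction

We are concerned with the choice of a preconditioner $B$ for a positive definite system $Ax=b$. The standard bound for the preconditioned conjugate gradient method is governed by $\kappa(B^{-1}A)$, the ratio of the extreme eigenvalues of $B^{-1}A$. One would therefore like to minimize this ratio over a class of easily inverted matrices.

Two such classes are widely used when $A$ is a Toeplitz matrix $T=[t_{j-k}]$. One consists of the circulants $F^*DF$, where $F$ is the unitary Fourier matrix and $D$ is diagonal. The other consists of the matrices $SDS$, where

$$S_{jk}=\sqrt{\frac{2}{n+1}}\,\sin k\theta_j,\qquad \theta_j=\frac{j\pi}{n+1},\qquad 1\le j,k\le n .$$

The usual constructions minimize a substitute for the condition number. T. Chan [6] minimized $\|B-A\|_F$ over the circulants and obtained the optimal circulant preconditioner $c(A)$. Chan, Ng and Wong [4] did the same for the sine transform. For Toeplitz $T$, the eigenvalues of their preconditioner $s(T)$ cost only $O(n\log n)$ operations.

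It is proved in [4, Theorem 3] that $s(A)$ also minimizes the condition number if $SAS$ has Property A. The circulant analogue is due to Chan and Wong [5]. Property A requires, after a permutation, two complementary principal submatrices to be diagonal, so it is very restrictive. Without it, a theorem of van der Sluis [20] places $s(A)$ within a factor $n$ of the least condition number $\kappa_*$. We will see that almost all of this factor can be lost, even on band Toeplitz matrices.

After the transform, the problem is one of optimal diagonal scaling. Forsythe and Straus [11] showed that a scaling is optimal if two extreme eigenvectors have entries of equal modulus, see also Bauer [1]. For general matrices this condition is not necessary, see McCarthy and Strang [18]. The scaling can be found by semidefinite programming, see Qu et al. [19], but general solvers work with dense $n$-by-$n$ matrices. Interior point methods designed for Toeplitz constraints, such as those of Genin et al. [12], still form a dense Newton system.

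Jambulapati et al. [16] gave a randomized method that uses about $\kappa_*^{1.5}$ matrix-vector products, times a polynomial in $1/\epsilon$. First order methods based on geodesic convexity are studied by Doğan, Ergür and Tsigaridas [9]. For Toeplitz matrices, however, $\kappa_*$ can grow like an arbitrarily high power of $n$.

Our purpose is to characterize and to construct the best conditioned preconditioner for all positive definite Toeplitz matrices. We first show that for these matrices the condition of Forsythe and Straus, with complex vectors allowed, is necessary as well as sufficient. This gives an exact formula for $\kappa_*$.

Our main result is that a preconditioner with $\kappa(B^{-1}T)\le(1+\epsilon)\kappa_*$ can be constructed deterministically in

$$O(n\log^c(n/\epsilon))$$

operations. This holds for the sine transform when $T$ is real symmetric, and for circulants when $T$ is Hermitian. The cost is polynomial in the number of digits requested and is independent of both $\kappa(T)$ and $\kappa_*$. Up to logarithmic factors, the true minimizer is thus as cheap as its Frobenius substitute. Throughout, arithmetic is exact, and a comparison or an evaluation of an elementary function counts as one operation.

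The idea is to replace the two dense matrix inequalities that define the problem by a chain of $n$ inequalities of polylogarithmic order, each sharing unknowns only with its neighbors. The preconditioner $s(T)$ supplies a normalization that removes all condition numbers from the cost. The chain is solved by a robust interior point method in the sense of Cohen, Lee and Song [7] and Lee, Song and Zhang [17]. Dong, Lee and Ye [10] discovered that such methods run in nearly linear time on linear programs of small treewidth, and Gu and Song [15] extended this to semidefinite programs. Their algorithms are randomized. We prove a deterministic version for chains.

The paper is organized as follows. In §2, we characterize the best conditioned preconditioner. In §3, we solve chains of small matrix inequalities. The reduction to a chain and the main theorem are in §4. Examples and concluding remarks are in §5.

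## 2 Characterization of Best Conditioned Preconditioners

Let $n\ge2$. For Hermitian matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. For a positive definite $M$, put

$$\kappa_d(M)=\min\{\kappa(D^{-1}M)\mid D\text{ is positive diagonal}\}.$$

The minimum is attained, since we may restrict $D$ to the compact set $M/\kappa(M)\preceq D\preceq M$. If $\Omega$ is $S$ or $F$, then the least value of $\kappa(B^{-1}A)$ over positive definite $B=\Omega^*D\Omega$ is $\kappa_*=\kappa_d(\Omega A\Omega^*)$.

**Definition 1** *Let $x_1>\dots>x_n$ be real nodes and $X=\mathrm{diag}(x_j)$. A Hermitian matrix $M$ is Cauchy-like of rank $r$ if $XM-MX=GH^*$ for some $n$-by-$r$ matrices $G$ and $H$. In this case*

$$M_{jk}=\frac{(GH^*)_{jk}}{x_j-x_k},\qquad j\ne k. \tag{1}$$

*The nodes, the matrices $G$ and $H$, and the diagonal of $M$ form a description of $M$.*

It is well known that fast transforms turn Toeplitz matrices into Cauchy-like ones, see Gohberg, Kailath and Olshevsky [14]. We need the following form of this fact.

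**Lemma 1** *(a) If $T$ is real symmetric Toeplitz, then $STS$ is Cauchy-like of rank 4. It is the direct sum of its principal submatrices on the odd and the even indices, and each of these is Cauchy-like of rank 2.*

*(b) If $T$ is Hermitian Toeplitz, then $FTF^*$ is Cauchy-like of rank 2, with the rows of $F$ suitably ordered.*

*In both cases a description costs $O(n\log n)$ operations, and*

$$n^{-2}\le x_j-x_k\le 2n\qquad\text{for } j<k. \tag{2}$$

**Proof:** (a) Let $Y=\mathrm{tridiag}[1,0,1]$, so that $SYS=X$ with $x_j=2\cos\theta_j$. Let $J$ be the reversal matrix and $g=(t_1,\dots,t_{n-1},0)^t$. Comparing entries gives

$$YT-TY=(ge_1^t-e_1g^t)+J(ge_1^t-e_1g^t)J .$$

Since $(SJv)_j=(-1)^{j+1}(Sv)_j$, we obtain

$$(x_j-x_k)(STS)_{jk}=\bigl(1+(-1)^{j+k}\bigr)\bigl[(Sg)_j(Se_1)_k-(Se_1)_j(Sg)_k\bigr].$$

This gives the stated structure.

(b) The commutator of $T$ with the cyclic shift vanishes outside one row and one column. Hence the matrix with entries $(z_j-z_k)(FTF^*)_{jk}$ has rank at most 2, where $z_j=e^{2\pi ij/n}$ for $1\le j\le n$. With $\zeta=e^{i\pi/n}$, set

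$$x_j=i\,\frac{z_j+\zeta}{z_j-\zeta}=\cot\frac{(2j-1)\pi}{2n}.$$

Then $x_j-x_k=-2i\zeta(z_j-z_k)/((z_j-\zeta)(z_k-\zeta))$. Passing from the nodes $z_j$ to the nodes $x_j$ therefore only scales the rows and columns of that matrix.

The bounds (2) follow from the formulas for $x_j$. A fixed number of fast transforms gives $G$ and $H$. The diagonal consists of the eigenvalues of $s(T)$ or $c(T)$, which cost $O(n\log n)$ operations by [4] and [6]. □

The next lemma is what distinguishes Toeplitz matrices from general ones.

**Lemma 2** *Let $M$ be Cauchy-like of rank 2 and let $W\succeq0$. Then there is a complex vector $v$ with $|v_j|^2=W_{jj}$ for all $j$ and $v^*Mv=\mathrm{tr}(MW)$.*

**Proof:** The matrix $i(XM-MX)$ is Hermitian, has zero diagonal and has rank at most 2. It thus equals $aa^*-bb^*$ with $|a_j|=|b_j|$. If $a_j=0$, then row $j$ of $M$ vanishes off the diagonal. We then take $v_j=W_{jj}^{1/2}$ and delete this index.

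For the remaining indices, multiply $b$ by a scalar of modulus one so that $h=a+b$ has no zero entry. With $g=-\frac i2(a-b)$, we have $XM-MX=gh^*-hg^*$. As the diagonal vanishes, the numbers $\rho_j=g_j/h_j$ are real, and

$$M_{jk}=h_j\bar h_k\,\frac{\rho_j-\rho_k}{x_j-x_k},\qquad j\neq k .$$

The assertion is invariant under diagonal congruence, so we may assume that all $h_j=1$.

Consider the rational function

$$R_W(x)=\sum_{j,k}\frac{W_{jk}}{(x-x_j)(x-x_k)}=\sum_j\frac{W_{jj}}{(x-x_j)^2}+\sum_j\frac{c_j}{x-x_j},
\qquad c_j=2\sum_{k\ne j}\frac{\mathrm{Re}\,W_{jk}}{x_j-x_k}.$$

We have $\mathrm{tr}(MW)=\sum_jM_{jj}W_{jj}+\sum_j\rho_jc_j$. Thus $R_W$ determines both this trace and the diagonal of $W$.

Let $\omega(x)=\prod_j(x-x_j)$. Since $W\succeq0$, the polynomial $\omega^2R_W$ is nonnegative on the real line. It therefore equals $|p(x)|^2$ there, for a complex polynomial $p$ of degree less than $\deg\omega$. Write $p/\omega=\sum_jv_j/(x-x_j)$. Then $R_{vv^*}=R_W$, so $v$ has the required properties. □

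Below, $|v|$ denotes the vector of the moduli of the entries of $v$.

**Theorem 1** *Let $T$ be a positive definite Toeplitz matrix. Let $\Omega=S$ with $T$ real symmetric, or $\Omega=F$ with $T$ Hermitian. Then*

$$\kappa_*=\max\left\{\frac{u^*Tu}{v^*Tv}\ \middle|\ u,v\in\mathbf C^n\setminus\{0\},\ |\Omega u|=|\Omega v|\right\}. \tag{3}$$

*A positive definite $B=\Omega^*D\Omega$ is best conditioned if and only if $B^{-1}T$ has complex eigenvectors $u$ and $v$, for its largest and smallest eigenvalues respectively, with $|\Omega u|=|\Omega v|$.*

**Proof:** If $|\Omega u|=|\Omega v|$, then $u^*Bu=v^*Bv$ for every admissible $B$. Hence

$$\frac{u^*Tu}{v^*Tv}=\frac{u^*Tu/u^*Bu}{v^*Tv/v^*Bv}\le\kappa(B^{-1}T),$$

with equality exactly when $u$ and $v$ are extreme eigenvectors as stated. It remains to find a pair whose ratio is at least $\kappa_*$.

Let $M=\Omega T\Omega^*$. No real diagonal $D$ makes both $M-D$ and $\kappa_*D-M$ positive definite. By the separation theorem, there are $W_1,W_2\succeq0$, not both zero, such that

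$$\mathrm{tr}\,W_1(M-D)+\mathrm{tr}\,W_2(\kappa_*D-M)\le0$$

for all real diagonal $D$. It follows that $W_1$ and $\kappa_*W_2$ have the same nonzero diagonal, and that $\mathrm{tr}(MW_1)\le\mathrm{tr}(MW_2)$.

Apply Lemma 2 to $\kappa_*W_2$ and to $W_1$, treating the two summands in Lemma 1(a) separately if $\Omega=S$. Call the resulting vectors $\Omega u$ and $\Omega v$. They agree in modulus, and $u^*Tu\ge\kappa_*v^*Tv$. □

Property A gives the special case in which $B$ is the Frobenius-optimal preconditioner and $\Omega v$ is obtained from $\Omega u$ by a fixed change of signs.

## 3 Chains of Small Matrix Inequalities

This section is independent of Toeplitz structure. The potential function below comes from [7, 17], and the use of a tree to represent the iterates implicitly comes from [10].

**Definition 2** *A chain of length $m$ and width $k$ has a real unknown $y=(y_0,\dots,y_m)$, where each $y_i$ has at most $k$ entries. It consists of Hermitian matrices $K_i(y)$, $1\le i\le m$, of order at most $k$, where $K_i$ is an affine function of $(y_{i-1},y_i)$. We call $y$ feasible if all $K_i(y)\succeq0$.*

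Let $K(y)$ be the direct sum of the $K_i(y)$, and let $\mathcal K$ be its linear part. We assume that $\mathcal K$ is one-to-one. Its adjoint $\mathcal K^*$ is taken with respect to $\langle A,B\rangle=\mathrm{tr}(AB)$.

A *pair* $(y,Z)$ consists of a point with $K(y)\succ0$ and a Hermitian matrix $Z$ with the same block structure. We measure its distance from the central path by the numbers

$$\phi_i=\|I-K_i^{1/2}Z_iK_i^{1/2}\|_F^2=\mathrm{tr}\,(I-K_iZ_i)^2 .$$

Our first task is to reduce all the $\phi_i$ while keeping $\mathcal K^*Z$ fixed.

For each block we keep a *reference* $(\bar K_i,\bar Z_i)$, which is the current or an earlier value of $(K_i,Z_i)$. To *refresh* a reference is to replace it by the current value. Factor $\bar K_i=L_iL_i^*$, let $\alpha=128\log(2m)$, and put

$$R_i=I-L_i^*\bar Z_iL_i,\qquad \bar\phi_i=\|R_i\|_F^2,\qquad w_i=e^{\alpha\bar\phi_i},\qquad \Gamma_i=w_iR_i .$$

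The *scaled coordinates* of block $i$ are $(L_i^{-1}K_iL_i^{-*},\,L_i^*Z_iL_i)$, with the Frobenius norm on such couples. In these coordinates, $\phi_i$ is still given by the trace formula above, and the reference is $(I,I-R_i)$.

Suppose $\|R_i\|_F\le1/2$. On the unit ball about the reference, both coordinates are bounded in the 2-norm, and the identity minus their product is bounded in the Frobenius norm. Hence the first and second derivatives of $\phi_i$ are bounded there by an absolute constant $c_0\ge1$. Set $\eta=1/(400c_0^2\alpha)$. Before each step we require that

$$\text{every block is within scaled distance }\eta\text{ of its reference.} \tag{4}$$

**Algorithm 1:**

> refresh all references
>
> while some $\bar\phi_i>1/128$
>
> > $\sigma=\eta/\|\Gamma\|_F$
> >
> > choose $\delta y$ to minimize $\sum_i\|\sigma\Gamma_i-U_i\|_F^2$, where $U_i=L_i^{-1}(\mathcal K\,\delta y)_iL_i^{-*}$
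> >
> > $V_i=\sigma\Gamma_i-U_i$
> >
> > $y\leftarrow y+\delta y$, and $Z_i\leftarrow Z_i+L_i^{-*}V_iL_i^{-1}$ for all $i$
> >
> > refresh some references so that (4) holds
>
> end

**Lemma 3** *Suppose that initially all $\phi_i\le1/16$. Then Algorithm 1 stops after at most $7\sqrt m/\eta$ steps. It returns a pair with all $\phi_i\le1/64$ and with $\mathcal K^*Z$ unchanged.*

**Proof:** The normal equations show that a step leaves $\mathcal K^*Z$ unchanged and that

$$\|U\|_F^2+\|V\|_F^2=\eta^2. \tag{5}$$

Each block moves by $(U_i,V_i)$ in scaled coordinates. It stays within $2\eta$ of its reference, so $K_i$ stays positive definite.

We show by induction that $\Psi=\sum_ie^{\alpha\phi_i}$ decreases. As long as it does, $\Psi\le me^{\alpha/16}$, and so all past and present values satisfy $\phi_i\le1/16+1/128$. In particular $\|R_i\|_F\le1/2$.

The derivative of $\phi_i$ at the reference in the direction $(U_i,V_i)$ is

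$$-2\,\mathrm{tr}\,R_i(U_i+V_i)+2\,\mathrm{tr}\,R_i^2U_i .$$

Multiply by $w_i$ and sum. By (5) and the Cauchy–Schwarz inequality, the result is at most

$$-2\eta\|\Gamma\|_F+\sum_i\|\Gamma_i\|_F\|U_i\|_F\le-\eta\|\Gamma\|_F .$$

Within distance $2\eta$ of the reference we have $e^{\alpha\phi_i}\le2w_i$, and the second derivative of $e^{\alpha\phi_i}$ is bounded by $4c_0^2\alpha^2w_i$. Therefore a step changes $\Psi$ by at most

$$-\alpha\eta\|\Gamma\|_F+8c_0^2\alpha^2\eta^2\|w\|_2=-\alpha\eta\Bigl(\|\Gamma\|_F-\frac{\|w\|_2}{50}\Bigr).$$

Since some $\bar\phi_i>1/128$, we have $\|w\|_2^2>e^{\alpha/64}$. The blocks with $\bar\phi_i<1/256$ contribute at most $me^{\alpha/128}=e^{\alpha/64}/2$ to $\|w\|_2^2$. Thus $\|\Gamma\|_F^2\ge\|w\|_2^2/512$, and $\Psi$ drops by at least $\alpha\eta\|w\|_2/50$.

As $\Psi\le2\sqrt m\,\|w\|_2$, each step multiplies $\Psi$ by at most $1-\alpha\eta/(100\sqrt m)$. The bound on the number of steps now follows from $m\le\Psi\le me^{\alpha/16}$. At termination, $\phi_i\le1/128+c_0\eta\le1/64$. □

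Performing every step on every block would cost about $m^{3/2}$ operations. We avoid this by letting small changes wait.

**Lemma 4** *Under the assumption of Lemma 3, Algorithm 1 can be carried out in $k^{O(1)}m\log^4(2m)$ operations.*

**Proof:** Place the blocks in order at the leaves of a balanced binary tree with $d=O(\log 2m)$ levels. For a node $\nu$ covering the blocks $a,\dots,b$, call

$$u_\nu=(\delta y_{a-1},\delta y_b,\sigma)$$

its interface vector. Given $u_\nu$, minimize $\sum_{i=a}^b\|V_i\|_F^2$ over $\delta y_a,\dots,\delta y_{b-1}$. The minimizer is unique because $\mathcal K$ is one-to-one, and it is linear in $u_\nu$. At $\nu$ we store:

- the minimum, as a quadratic form in $u_\nu$;
- the value $N_\nu(u_\nu)$ of $\sum_{i=a}^b(\|U_i\|_F^2+\|V_i\|_F^2)$ at the minimizer, also as a quadratic form;
- the linear maps from $u_\nu$ to the interface vectors of the two children;
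- the sum of $\|\Gamma_i\|_F^2$ and the maximum of $\bar\phi_i$ over $a\le i\le b$.

These data depend only on the references below $\nu$. They are obtained from the data of the children by eliminating one $\delta y_i$, in $k^{O(1)}$ operations. The data at the root give the stopping test, the number $\sigma$, and the interface vector of the next step.

Each node also holds a waiting vector $p_\nu$, initially zero. To take a step, we add its interface vector to the waiting vector of the root. To *push* an interior node, we add the images of $p_\nu$ to the waiting vectors of its children and set $p_\nu=0$.

To refresh leaf $i$, we first push all its ancestors from the top down. We then apply the leaf's waiting vector to its stored copies of $y_{i-1},y_i,Z_i$ and clear that vector. Finally we recompute the data of the leaf and of its ancestors.

After each step, as long as some node satisfies

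$$N_\nu(p_\nu)^{1/2}>\eta/d, \tag{6}$$

we push it, or refresh it if it is a leaf. Only nodes whose waiting vector has changed need to be tested.

A step that has not yet been applied to leaf $i$ waits at exactly one node on the path from the root to $i$. A reference changes only when nothing waits on its path. Consequently, if a step waits at $\nu$, then no reference below $\nu$ has changed since that step was taken. The stored maps thus reproduce every step exactly, and $N_\nu(p_\nu)^{1/2}$ is the scaled length of the total change waiting at $\nu$. Once (6) fails at every node, summing along a path gives (4).

It remains to count the events triggered by (6). Let $\ell_\nu$ be the scaled length of a step restricted to the blocks below $\nu$. An event at $\nu$ removes from $\nu$ a set of steps whose lengths $\ell_\nu$ add up to more than $\eta/d$, and no step returns to $\nu$.

The nodes on one level cover disjoint sets of blocks. By (5) and the Cauchy–Schwarz inequality, each step has $\sum_\nu\ell_\nu\le d\sqrt m\,\eta$. By Lemma 3, the number of events is at most

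$$\frac{7\sqrt m}{\eta}\cdot d\sqrt m\,\eta\cdot\frac d\eta=O(m\log^3 2m).$$

Each event touches $O(d)$ nodes. A final pass from the root to the leaves recovers $y$ and $Z$. □

**Theorem 2** *Consider a chain with $\mathcal K$ one-to-one, and let $\Lambda\ge2$. Suppose that $\|K_i(y)\|_2\le\Lambda$ for all feasible $y$, and that a point $y^0$ with all $K_i(y^0)\succeq I/\Lambda$ is given. Let $C$ be Hermitian and block diagonal with $\|C_i\|_F\le\Lambda$. Then a feasible $y$ that minimizes $\langle C,K(y)\rangle$ to within $1/\Lambda$ can be found deterministically in $m(k\log(2m\Lambda))^{O(1)}$ operations.*

**Proof:** Suppose all $\phi_i\le1/64$, and multiply $Z$ by $1\pm1/(16\sqrt k)$. Each $\phi_i^{1/2}$ grows by at most $(\sqrt k+1/8)/(16\sqrt k)\le1/8$. Algorithm 1 then restores $\phi_i\le1/64$. We call this a rescaling.

Start from $y^0$ and $Z^0=K(y^0)^{-1}$, for which all $\phi_i=0$. Rescale downward until $\mathcal K^*Z=t\,\mathcal K^*Z^0$ with $t\le1/(16\sqrt k\Lambda^2)$.

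Now replace $Z$ by $Z+t(C-Z^0)$. Each $\phi_i^{1/2}$ changes by at most $t\Lambda(\Lambda+\sqrt k\Lambda)\le1/8$, and we have $\mathcal K^*Z=t\,\mathcal K^*C$. Apply Algorithm 1, and then rescale upward until $t\ge2mk\Lambda$.

At the end, $Z\succ0$ and $\langle Z,K(y)\rangle\le2mk$, because all $\phi_i<1$. For any feasible $y'$,

$$t\langle C,K(y)-K(y')\rangle=\langle Z,K(y)-K(y')\rangle\le2mk .$$

This gives the required accuracy. There are $O(\sqrt k\log(mk\Lambda))$ rescalings, and Lemma 4 bounds the cost of each. □

## 4 Construction for Toeplitz Systems

We need three preparations. The first is the divide and conquer inversion of Bitmead and Anderson [3], adapted to Definition 1. It uses the result of Gerasoulis, Grigoriadis and Sun [13] that, for distinct nodes, the $n$ sums $\sum_{k\ne j}v_k/(x_j-x_k)$ can be computed exactly in $O(n\log^2n)$ operations.

**Lemma 5** *Let $M$ be positive definite and Cauchy-like of rank $r$. Then so is $M^{-1}$, and its description follows from that of $M$ in $O(r^2n\log^3n)$ operations.*

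**Proof:** By (1) and [13], a product $Mv$ costs $O(rn\log^2n)$ operations. At the same cost, the diagonal of a Cauchy-like matrix can be recovered from $G$, $H$ and the product of the matrix with the vector of all ones.

Split $M$ into 2-by-2 blocks of nearly equal size, and describe $M_{11}^{-1}$ recursively. Let $W=[-M_{21}M_{11}^{-1},\ I]$, and let $\Sigma=WMW^*$ be the Schur complement. From $WM=[0,\ \Sigma]$ we get $X_2\Sigma-\Sigma X_2=(WG)(WH)^*$, where $X_2$ is the second block of $X$. Hence $O(r)$ products give a description of $\Sigma$, and we describe $\Sigma^{-1}$ recursively.

Block elimination now applies $M^{-1}$ to a vector in $O(1)$ products. Since

$$XM^{-1}-M^{-1}X=-(M^{-1}G)(M^{-1}H)^*,$$

another $O(r)$ products describe $M^{-1}$. Each level of the recursion costs $O(r^2n\log^2n)$ operations. □

Next we pass to matrices generated by a short recursion. Their general theory can be found in Dewilde and van der Veen [8].

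**Definition 3** *A recursion of order $q$ assigns to $v\in\mathbf C^n$ the states $\xi_0=0$ and $\xi_j=E_j\xi_{j-1}+b_jv_j$, each of dimension at most $q$. A Hermitian or lower triangular matrix $A$ has order $q$ if it is given by its diagonal, such a recursion, and vectors $c_j$ with*

$$\sum_{k<j}A_{jk}v_k=c_j^*\xi_{j-1}\qquad\text{for all } v \text{ and } j.$$

**Lemma 6** *(a) Let $M$ be Cauchy-like of rank $r$ with nodes satisfying (2), and let $0<\rho\le1/2$. From its description, we can find in $n(r\log(n/\rho))^{O(1)}$ operations a Hermitian $M'$ of order $O(r\log^2(n/\rho))$ with $|M'_{jk}-M_{jk}|\le\rho|M_{jk}|$ for all $j,k$.*

*(b) If $A$ is positive definite of order $q$, then its Cholesky factor $L$ has order $q$ and can be found in $O(nq^3)$ operations.*

**Proof:** (a) We use a standard exponential sum, see Beylkin and Monzón [2]. The Fourier transform of $f(u)=\exp(u-e^u)$ is the gamma function at $1-i\omega$, whose squared modulus is $\pi\omega/\sinh\pi\omega$. For $0<h\le1$, Poisson summation therefore gives

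$$h\sum_{l\in\mathbf Z}f(lh+\log x)=1+O(e^{-1/h}),$$

uniformly in $x>0$. Take $1/h$ to be a sufficiently large absolute multiple of $\log(n/\rho)$, and keep the terms with $|l|\le h^{-2}$. Since $f(u)\le2e^{-|u|}$, we obtain, with $a_l=e^{lh}$,

$$\Bigl|\frac1x-\sum_{|l|\le h^{-2}}ha_le^{-a_lx}\Bigr|\le\frac\rho x,\qquad n^{-2}\le x\le2n .$$

For $k<j$, substitute this sum for $1/(x_k-x_j)$ in (1). Keep the diagonal, and complete $M'$ by Hermitian symmetry. The states

$$\xi_j(l,i)=\sum_{k\le j}e^{-a_l(x_k-x_j)}\,\overline{H}_{ki}\,v_k,\qquad |l|\le h^{-2},\quad 1\le i\le r,$$

obey a recursion with diagonal $E_j$, and $\sum_{k<j}M'_{jk}v_k$ is a linear form in $\xi_{j-1}$.

(b) Starting from $\Pi_0=0$, compute

$$\ell_j=(A_{jj}-c_j^*\Pi_{j-1}c_j)^{1/2},\qquad b_j'=\frac{b_j-E_j\Pi_{j-1}c_j}{\ell_j},\qquad \Pi_j=E_j\Pi_{j-1}E_j^*+b_j'b_j'^* .$$

Let $L$ be the lower triangular matrix with diagonal $\ell_j$ and data $E_j,b_j',c_j$. If its $j$th state is $\Xi_jv$, then $\Pi_j=\Xi_j\Xi_j^*$ and $\Xi_jL^*e_j=E_j\Pi_{j-1}c_j+\ell_jb_j'=b_j$. Hence

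$$(LL^*)_{jk}=c_j^*E_{j-1}\cdots E_{k+1}b_k=A_{jk},\qquad k<j,$$

and $(LL^*)_{jj}=A_{jj}$. By induction, $\ell_j^2$ is the $j$th Cholesky pivot and so is positive. □

It is convenient to *normalize* a recursion. Suppose the old state at $j-1$ equals $B_{j-1}\xi_{j-1}$, where $\xi_{j-1}$ is the new state. Factor $[E_jB_{j-1},\ b_j]=B_j\Theta_j$, where $\Theta_j$ has at most $q$ rows and these are orthonormal. Define

$$z_j=\begin{pmatrix}\xi_{j-1}\\ v_j\end{pmatrix},\qquad \xi_j=\Theta_jz_j .$$

We take $\xi_0$ and the unused state $\xi_n$ to have dimension zero. The cost is $O(nq^3)$ operations.

The old states that occur in Definition 3 are linear functions of the new ones. Moreover, the maps $v\mapsto\xi_j$ and $v\mapsto z_j$ have orthonormal rows. In particular $\|z_j\|_2\le\|v\|_2$, and a linear form in $z_j$ keeps its norm when regarded as a form in $v$.

The next lemma splits one large inequality into $n$ small ones. It is a quantitative form of the storage function argument of Willems [21].

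**Lemma 7** *Consider a normalized recursion of order $q$ and a Hermitian form $Q(v)=\sum_jz_j^*\Phi_jz_j$. For Hermitian matrices $P_j$ acting on $\xi_j$, put*

$$K_j=\Phi_j+\begin{pmatrix}P_{j-1}&0\\0&0\end{pmatrix}-\Theta_j^*P_j\Theta_j,\qquad 1\le j\le n. \tag{7}$$

*(a) If all $K_j\succeq0$, then $Q\ge0$ and $\|P_j\|_2\le\sum_l\|\Phi_l\|_2$.*

*(b) If $Q(v)\ge\gamma\|v\|_2^2$ for a given $\gamma>0$, then matrices $P_j$ with all $K_j\succeq\frac{\gamma}{2n}I$ can be found in $O(nq^3)$ operations.*

**Proof:** (a) Summing $z_l^*K_lz_l\ge0$ over $l\le j$ and over $l>j$ gives

$$-\sum_{l>j}z_l^*\Phi_lz_l\ \le\ \xi_j^*P_j\xi_j\ \le\ \sum_{l\le j}z_l^*\Phi_lz_l .$$

Thus $Q\ge0$. Every unit vector $\xi_j$ arises from a unit vector $v$, which gives the bound on $P_j$.

(b) Subtract $\frac\gamma{2n}I$ from each $\Phi_j$. The form $Q$ stays positive definite, and it is now enough to achieve $K_j\succeq0$. Define

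$$\xi^*P_j\xi=\min\Bigl\{\sum_{l\le j}z_l^*\Phi_lz_l\ \Bigm|\ v_1,\dots,v_j\text{ give }\xi_j=\xi\Bigr\}.$$

If $\xi_j=0$ and $v$ is continued by zeros, then all later $z_l$ vanish and the partial sum equals $Q(v)$. The partial sum is therefore positive definite on the subspace $\xi_j=0$. Hence the minimum exists and is a Hermitian form in $\xi$.

Minimizing first with $z_j$ held fixed, we find

$$\xi^*P_j\xi=\min\{z^*(\Phi_j+\mathrm{diag}(P_{j-1},0))z\mid\Theta_jz=\xi\}.$$

This shows that $K_j\succeq0$, and it yields $P_j$ from $P_{j-1}$ in $O(q^3)$ operations. □

We can now prove the main theorem.

**Theorem 3** *Let $M$ be positive definite and Cauchy-like of rank $r$, with nodes satisfying (2), and let $0<\epsilon\le1$. From a description of $M$, a positive diagonal matrix $D$ with*

$$\kappa(D^{-1}M)\le(1+\epsilon)\,\kappa_d(M)$$

*can be computed deterministically in $O(n(r\log(n/\epsilon))^c)$ operations, where $c$ is an absolute constant.*

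**Proof:** We first remove the dependence on the conditioning of $M$. Diagonal congruence preserves $\kappa_d(M)$ and the Cauchy-like rank, so we may assume that $M$ has unit diagonal. For $M=STS$, this amounts to preconditioning by $s(T)$.

Describe $M^{-1}$ by Lemma 5. Let $\mu$ be its largest diagonal entry, and put $N=M^{-1}/\mu$. All entries of $M$ and $N$ have modulus at most 1, so $\|M\|_2,\|N\|_2\le n$. Consider the conditions

$$M\preceq D,\qquad D^{1/2}ND^{1/2}\preceq\tau I. \tag{8}$$

They are equivalent to $D/(\mu\tau)\preceq M\preceq D$. The least possible $\tau$ is therefore $\beta=\kappa_d(M)/\mu$. The first condition forces all $d_j\ge1$, and some $N_{jj}=1$, so $\beta\ge1$. The choice $D=nI$ shows that $\beta\le n^2$.

Let $D_*$ satisfy (8) with $\tau=\beta$. Put $\delta=\epsilon/(20n)$ and

$$D_1=(1+\delta)(1+n\delta)(D_*^{-1}+\delta I)^{-1}.$$

Since $D_*^{-1}+\delta I\preceq(1+n\delta)M^{-1}$, we have $D_1/(1+\delta)\succeq M$. The diagonal entries of $D_1/(1+\delta)$ are thus at least 1, and

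$$M+\delta I\preceq D_1\preceq(1+\delta)(1+n\delta)D_*,\qquad D_1\preceq\frac2\delta I. \tag{9}$$

So a nearly optimal scaling exists whose entries lie between 1 and $40n/\epsilon$.

Next we compress $M$ and $N$ separately. Apply Lemma 6(a) to each with $\rho=\delta^2/n$, and add $2\delta^2I$ to the results. This gives matrices $\tilde M$ and $\tilde N$ of order $q=O(r\log^2(n/\epsilon))$ with

$$M\preceq\tilde M\preceq M+3\delta^2I,\qquad N\preceq\tilde N\preceq N+3\delta^2I. \tag{10}$$

Factor $\tilde N=LL^*$ by Lemma 6(b). By (9), (10) and $\beta\ge1$, we have $D_1\succ\tilde M$ and

$$\|L^*D_1L\|_2=\|D_1^{1/2}\tilde ND_1^{1/2}\|_2\le(1+\delta)(1+n\delta)\beta+6\delta<\Bigl(1+\frac\epsilon2\Bigr)\beta. \tag{11}$$

We now build the chain. For real unknowns $d_j$ and $\tau_j$, consider

$$Q_1(v)=\sum_j\Bigl[(d_j-\tilde M_{jj})|v_j|^2-2\,\mathrm{Re}\Bigl(\bar v_j\sum_{k<j}\tilde M_{jk}v_k\Bigr)\Bigr]=v^*(D-\tilde M)v,$$

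$$Q_2(v)=\sum_j\bigl[\tau_j|v_j|^2-d_j|(Lv)_j|^2\bigr]=v^*(\mathrm{diag}(\tau_j)-L^*DL)v .$$

Normalize the recursions of $\tilde M$ and of $L$. Each form then has the shape required in Lemma 7, with $\Phi_j$ affine in $(d_j,\tau_j)$. Introduce unknown matrices $P_j^{(1)}$ and $P_j^{(2)}$ for the two forms.

Let $y_j$ collect $d_j$, $\tau_j$ and the real coordinates of $P_j^{(1)}$ and $P_j^{(2)}$, and let $y_0$ be empty. Let the $j$th block be the direct sum of the two matrices (7) and the four scalars

$$d_j,\qquad \frac2\delta-d_j,\qquad \tau_j-\tau_{j-1},\qquad 8n^2-\tau_j,$$

where $\tau_0=0$. This is a chain of length $n$ and width $O(q^2)$. We minimize $\tau_n$. Up to an additive constant, this is $\langle C,K(y)\rangle$ for a matrix $C$ whose only nonzero entry is $-1$.

We check the hypotheses of Theorem 2. By normalization, the linear forms $\sum_{k<j}\tilde M_{jk}v_k$ and $(Lv)_j$ have norm at most $2n$ as forms in $z_j$. On the feasible set, every $\|\Phi_j\|_2$ is therefore bounded by a fixed power of $n/\epsilon$. By Lemma 7(a), so are all the unknowns and all the blocks.

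For a starting point, take $d_j=3n$ and $\tau_j=6n^2+j$. Since $\|\tilde M\|_2,\|\tilde N\|_2\le2n$, both forms are at least $\|v\|_2^2$. The four scalars are at least 1. Lemma 7(b) completes this to a point at which every block is at least $I/(2n)$.

The feasible set is thus nonempty and bounded, which also shows that $\mathcal K$ is one-to-one. Theorem 2 applies with $\Lambda\ge2/\epsilon$ equal to a fixed power of $n/\epsilon$.

By (9), (11) and Lemma 7(b), the choice $D=D_1$, $\tau_1=\dots=\tau_n=(1+\epsilon/2)\beta$ extends to a feasible point. The computed point therefore has

$$\tau_n\le(1+\epsilon/2)\beta+\epsilon/2\le(1+\epsilon)\beta .$$

By Lemma 7(a), it satisfies $D\succeq\tilde M$ and $L^*DL\preceq\tau_nI$. By (10), the conditions (8) hold with $\tau=\tau_n$. Hence $\kappa(D^{-1}M)\le\mu\tau_n\le(1+\epsilon)\kappa_d(M)$. The operation count follows from Lemmas 5–7 and Theorem 2. □

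**Corollary 1** *Let $0<\epsilon\le1$. In each of the following cases, a preconditioner $B$ with $\kappa(B^{-1}A)\le(1+\epsilon)\kappa_*$ can be computed deterministically in $O(n\log^c(n/\epsilon))$ operations:*

*(i) $B=SDS$, and $A$ is a real symmetric positive definite Toeplitz or Toeplitz-plus-Hankel matrix;*

*(ii) $B$ is circulant, and $A$ is a Hermitian positive definite Toeplitz matrix.*

**Proof:** For Toeplitz matrices, combine Lemma 1 and Theorem 3. If $A$ is Toeplitz-plus-Hankel, then $YA-AY$ vanishes outside its first and last rows and columns. So $SAS$ is Cauchy-like of rank 4, and $G$ and $H$ follow by fast sine transforms. One fast product with $SAS$ then gives its diagonal, as in the proof of Lemma 5. □

The same reduction allows the Frobenius norm in the definitions of $s(T)$ and $c(T)$ to be replaced by the 2-norm.

**Theorem 4** *In the cases of Corollary 1, with positive definiteness not required of $A$ or $B$, a matrix $B$ that minimizes $\|B-A\|_2$ to within a factor $1+\epsilon$ can be computed in $O(n\log^c(n/\epsilon))$ operations.*

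**Proof:** Taking Hermitian parts shows that $D$ may be assumed real. Subtract from $M=\Omega A\Omega^*$ its diagonal, and apply Lemma 6(a) with $\rho=\epsilon/(20n)$. The normalized recursion gives the norms of the rows of the strictly lower triangular part of $M'$. If they all vanish, then $M=0$ and we are done.

Otherwise scale $M$ and $M'$ so that the largest of these norms is 1. Then $\|M-M'\|_2\le\epsilon/10$, $\|M'\|_2\le n$, and $\beta'=\min_D\|D-M'\|_2\ge1$. A minimizer has all $|d_j|\le n$.

Form a chain as before from the two forms $\sum_j\tau_j|v_j|^2\pm v^*(D-M')v$ and the scalars $2n\pm d_j$, $\tau_j-\tau_{j-1}$ and $3n-\tau_j$. Start from $D=0$ and $\tau_j=n+j$. By Lemma 7, the infimum of $\tau_n$ is $\beta'$, and Theorem 2 gives $D$ with $\|D-M'\|_2\le\beta'+\epsilon/10$. Thus $\|D-M\|_2$ exceeds its minimum by at most $3\epsilon/10$, and that minimum is at least $9/10$. □

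## 5 Examples and Concluding Remarks

In this section, we measure how much is gained by passing from $s(T)$ to the best conditioned preconditioner. Let $T$ be the $n$-by-$n$ band Toeplitz matrix generated by

$$f(\theta)=(2-2\cos\theta)^p .$$

It discretizes the elliptic operator $(-1)^pu^{(2p)}$ with Dirichlet conditions. For $p=1$, it was observed in [4] that $s(T)=T$. The situation changes at $p=2$.

**Theorem 5** *Fix an integer $p\ge2$. For the sine transform and all sufficiently large $n$, the number $\kappa_*$ lies between two positive multiples of $n^{2p-3}$, and*

$$\kappa(s(T)^{-1}T)\ge c_p\,n^{1-1/(2p-2)}\,\kappa_*$$

*with $c_p>0$.*

**Proof:** All implied constants depend only on $p$. For real $v$ extended by zeros, $v^tTv$ is the sum of squares of the $p$th backward differences of $v$. The difference at index 1 is $v_1$, so $T\succeq e_1e_1^t$.

Let $B=S\,\mathrm{diag}(f(\theta_j))S=(2I-Y)^p$, and put $\hat v(\theta)=\sum_kv_ke^{ik\theta}$. For $n\ge p$, the trapezoidal rule on $2n+2$ points integrates the even function $f|\hat v|^2$ exactly. Therefore

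$$v^tBv\le\frac2{n+1}\sum_{j=1}^nf(\theta_j)|\hat v(\theta_j)|^2\le2\,v^tTv .$$

The matrix $T-B$ has bounded entries and vanishes outside its leading and trailing $p$-by-$p$ corners. For an index $k$ in these corners, $S_{jk}^2=O(\theta_j^2/n)$. By the Cauchy–Schwarz inequality,

$$v_k^2\le v^tBv\sum_j\frac{S_{jk}^2}{f(\theta_j)}=O(n^{2p-3})\,v^tBv .$$

Hence $\kappa_*\le\kappa(B^{-1}T)=O(n^{2p-3})$.

The same corner structure shows that the eigenvalues $\Delta_j=(STS)_{jj}$ of $s(T)$ are $O(\theta_j^{2p}+\theta_j^2/n)$. From $T\succeq e_1e_1^t$ we get

$$\lambda_{\max}(s(T)^{-1}T)\ge e_1^ts(T)^{-1}e_1=\sum_j\frac{S_{j1}^2}{\Delta_j}.$$

Each term with $\theta_j\le n^{-1/(2p-2)}$ is bounded below by a positive constant. So $\lambda_{\max}$ is at least a positive multiple of $n^{1-1/(2p-2)}$.

For the smallest eigenvalue, take $v_k=\psi(k/(n+1))$, where $\psi\ge0$ is smooth, nonzero and compactly supported in $(0,1)$. Then $v^tTv=O(n^{1-2p})$. On the other hand, $\Delta_1\ge S_{11}^2$, so $v^ts(T)v\ge S_{11}^2(Sv)_1^2$, which is at least a positive multiple of $n^{-2}$. Thus $\lambda_{\min}(s(T)^{-1}T)=O(n^{3-2p})$. The displayed inequality of the theorem follows.

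Finally, let $B_*$ be best conditioned, with $B_*\preceq T\preceq\kappa_*B_*$. Taking diagonals in the sine basis gives $s(T)\preceq\kappa_*B_*\preceq\kappa_*T$. Hence $\kappa_*\ge1/\lambda_{\min}(s(T)^{-1}T)$, which is the lower bound on $\kappa_*$. □

For the fourth order operator, $s(T)$ thus loses a factor of order at least $\sqrt n$. As $p$ grows, the loss approaches the factor $n$ allowed by [20]. In these examples the generating function is known and suggests a good preconditioner. Corollary 1 reaches the optimum, to any prescribed accuracy, from the entries of an arbitrary positive definite Toeplitz matrix.

We remark that our results are statements about operation counts. The exponent $c$ produced by the proof is large, and we have neither analyzed rounding errors nor tested an implementation. The construction also contains a direct inversion in Lemma 5, so it does not speed up the solution of a single system. What it shows is that the original design problem, a dense semidefinite program in $n$ unknowns, has the same arithmetic complexity as its Frobenius substitute up to logarithmic factors.

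For multilevel Toeplitz matrices the Cauchy-like rank grows with the size, and our proofs give neither formula (3) nor a nearly linear operation count.
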